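# Quantum channel tomography: short proofs in the near-boundary regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider quantum channels with input dimension $d_1$, output dimension $d_2$, Kraus rank at most $r$, and dilation rate $\tau=rd_2/d_1\in(1,4/3)$. Chen and Oufkir [CO26] proved that learning such a channel takes

- $\Omega(rd_1d_2/\varepsilon^2)$ queries for diamond norm error $\varepsilon$,
- $\Theta\big(d_1^2/\varepsilon+\min\{(\tau-1)d_1^2,(\tau-1)^2d_1^2d_2^2\}/\varepsilon^2\big)$ queries for Choi trace norm error $\varepsilon$.

We give a shorter, self-contained proof of both statements. The $1/\varepsilon^2$ lower bounds follow from a hybrid argument along the edges of a hypercube. The upper bound follows from a single operator norm estimate, which we obtain by a Möbius change of variables. No earlier result on tomography is assumed.

## 1 Introduction

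In *quantum channel tomography*, an algorithm queries an unknown channel and must describe it to within error $\varepsilon$. The cost depends on the *dilation rate*

$$\tau=\frac{rd_2}{d_1}\ge 1,$$

introduced in [CGO+26]. At $\tau=1$ the cost grows as $1/\varepsilon$ (Heisenberg scaling). For $\tau\geq 1+\Omega(1)$ it grows as $1/\varepsilon^2$ (classical scaling). Chen and Oufkir [CO26] determined what happens in between: the change is abrupt in diamond norm and gradual in Choi trace norm.

Their proof draws on many tools. The upper bound computes two error moments from weighted sums over Young diagrams. The lower bound combines quantum combs, dimensions of irreducible representations, the Blaschke–Santaló inequality and Gaussian matrix estimates, and it imports the Heisenberg term from [CGO+26].

**Question 1.1.** Can the near-boundary bounds be proved by short and direct arguments?

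### 1.1 Our results

We answer yes, for both theorems of [CO26]. The required success probability is $2/3$, and the lower bounds allow arbitrary adaptive and coherent algorithms.

**Theorem 1.2** (Diamond norm, Theorem 6.1 restated). *Let $1<\tau<4/3$ and $0<\varepsilon\le 1/80$. Tomography to diamond norm error $\varepsilon$ requires $\Omega(rd_1d_2/\varepsilon^2)$ queries.*

**Theorem 1.3** (Choi trace norm, Theorems 3.3 and 6.1 restated). *Let $1<\tau<4/3$ and $0<\varepsilon\le 1/360$. Tomography to Choi trace norm error $\varepsilon$ has query complexity*

$$\Theta\!\left(\frac{d_1^2}{\varepsilon}+\frac{\min\{(\tau-1)d_1^2,\ (\tau-1)^2d_1^2d_2^2\}}{\varepsilon^2}\right),$$

*and parallel queries attain it.*

These ranges of $\varepsilon$ contain those of [CO26]. We do not optimize the absolute constants. Table 1 compares the two proofs.

| Step | [CO26] | This paper |
|---|---|---|
| Estimator | Sine amplitudes, Pieri's rule, dimension formulas | One determinant and a change of variables |
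| Classical hardness | Comb inequality via Schur–Weyl duality | Telescoping an inner product |
| Hard instances | Packing via matrix-ball volumes and Blaschke–Santaló | Sign matrices |
| Reference map | Imported existence lemma | The identity |
| Balanced unused space | Gaussian singular value estimates | Bell vectors |
| Heisenberg term | Imported, plus a small-dimension argument | Dimension count |

*Table 1: Ingredients of the two proofs.*

### 1.2 Overview of techniques

Throughout the paper we write

$$d=d_1,\qquad D=rd_2,\qquad \alpha=D-d,\qquad \chi=\min\{\alpha d,\ \alpha^2d_2^2\}.$$

The bound in Theorem 1.3 is then $d^2/\varepsilon+\chi/\varepsilon^2$.

**Upper bound.** We find an isometry $\widehat V$ such that $\|I-\widehat V^\dagger V\|_{\rm op}\le\gamma$ for a dilation $V$, using $O(dD/\gamma)$ queries. This one inequality bounds the error inside the image of $V$ by $\gamma$, and the error outside it by $\sqrt{2\gamma}$. These give the two terms of the complexity.

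Every homogeneous polynomial of degree $n$ is the outcome amplitude of an $n$-query algorithm. We use a homogeneous part of $\det(I-\rho \widehat V^\dagger V)^{-(D+d)}$, with $\rho$ close to $1$. After a Möbius change of variables, the required concentration reduces to Jensen's inequality on a circle.

**Lower bound.** As in [CO26], part of the input is mapped into an unknown subspace, in a Haar-random basis. We take this subspace to be the graph of a small sign matrix $X$, and we flip one entry of $X$ at a time.

Since the basis is random, we may couple neighboring isometries so that $V^\dagger V'\succeq0$. For such a pair, the *squared* distance between the final states grows additively over the queries. Each query adds at most the weight of its answer outside the other image. A single query cannot have large weight for many flips, so most entries of $X$ stay hidden.

### 1.3 Related work

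**Quantum channel tomography.** The bounds outside the near-boundary regime are in [MB26, CYZ25, CGO+26, HLY26]. We keep four ideas from [CO26]:

- splitting the input into a reference part and a signal part;
- the Haar-random mask;
- reading the signal from an off-diagonal block of the Choi operator;
- the rank bound for the out-of-image error.

The removal of the ancilla in Lemma 3.4 is the argument of [CYZ25, CGO+26], which we reprove. See also [GMZ+25, YNU+25].

**Unitary and isometry tomography.** Our estimator belongs to the covariant framework of [CDS05, YRC20, YMM26]. He, Li and Yang [HLY26] reached $O(d^2/\varepsilon)$ parallel queries for unitaries in diamond norm, which is the case $D=d$ of Lemma 3.1. Schmidhuber and Harrow [SH26] use "determinant windows" to learn isometries, and the guarantees announced in their introduction concern the diamond norm. We claim no priority for determinant amplitudes. The change of variables we use is Hua's [Hua63], and the weights it produces are of Hua–Pickrell type [BO01].

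**Lower bound methods.** Section 4 combines Assouad's hypercube method [Ass83] with the hybrid and adversary arguments [BBBV97, Amb02]. The condition $V^\dagger V'\succeq 0$ is a finite version of a familiar criterion for classical scaling in metrology [FI08, DM14]. The dimension count in Appendix A comes from [HHHH10, BMQ22, HKOT23], and the bound it proves first appeared in [CGO+26].

### 1.4 Discussion

Lemma 3.1 holds for every $\tau\ge1$, and it also recovers the known diamond norm upper bounds (see the remark after Theorem 3.3). Thus one estimator serves both metrics in all regimes. The statements of [CO26] for the entire parameter range follow by adding the lower bounds of [CGO+26] for $\tau=1$ and $\tau\ge4/3$. We do not address gate complexity.

## 2 Preliminaries

### 2.1 Notation

**Linear algebra.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $|T\rangle\!\rangle=\sum_a T|a\rangle\otimes|a\rangle$. We use two standard facts:

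- The trace norm of a Hermitian $2\times2$ block matrix is at least twice that of an off-diagonal block.
- The unit sphere of $\mathbb R^k$ has an $s$-net with at most $(1+2/s)^k$ points [Ver18].

**Quantum channels and isometries.** Let $\mathcal H_{\rm A}=\mathbb C^{d}$, $\mathcal H_{\rm B}=\mathbb C^{d_2}$ with $d_2\geq 2$, and $\mathcal H_{\rm anc}=\mathbb C^r$. A channel $\mathcal E$ of Kraus rank at most $r$ has a *dilation*, that is, an isometry $V:\mathcal H_{\rm A}\to\mathcal H_{\rm B}\otimes\mathcal H_{\rm anc}\cong\mathbb C^D$ with $\mathcal E=\operatorname{tr}_{\rm anc}(V\cdot V^\dagger)$. Its Choi operator is $C_{\mathcal E}=\operatorname{tr}_{\rm anc}|V\rangle\!\rangle\langle\!\langle V|$. The two error metrics are $\|\mathcal E-\mathcal F\|_\diamond$ and $\frac1d\|C_{\mathcal E}-C_{\mathcal F}\|_1$.

**Query access.** A query to $V$ simulates a query to $\mathcal E$. After purification, an $n$-query algorithm therefore alternates fixed isometries with $n$ applications of $V\otimes I$. It reaches a unit vector $\psi_V$, on which it performs a fixed measurement.

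**Reshaping.** For $T:\mathbb C^k\to\mathbb C^l\otimes\mathbb C^r$, let $A_T$ be the $lk\times r$ matrix with entries $(A_T)_{(b,a),e}=\langle b,e|T|a\rangle$. The map $T\mapsto A_T$ is linear and preserves the Frobenius inner product. Writing $\operatorname{tr}_{\rm B}$ for the trace over $\mathbb C^l$, we have

$$C_{\mathcal E}=A_VA_V^\dagger,\qquad A_T^\dagger A_T=(\operatorname{tr}_{\rm B}TT^\dagger)^{\rm T}.$$

The second identity gives

$$\|A_T\|_{\rm op}\le\sqrt l\,\|T\|_{\rm op},\qquad \|A_{TY}\|_{\rm op}\le\|A_T\|_{\rm op}\|Y\|_{\rm op},\qquad \operatorname{rank}A_T\le l\operatorname{rank}T. \tag{1}$$

### 2.2 The Möbius map

Let $\mu$ be the Haar probability measure on $D\times d$ isometries. Write such an isometry as $Y=\binom{M_Y}{Z_Y}$, where $M_Y$ is $d\times d$. For $0<\rho<1$ and $c=\sqrt{1-\rho^2}$, define

$$\phi(Y)=\begin{pmatrix}M_Y+\rho I\\ cZ_Y\end{pmatrix}(I+\rho M_Y)^{-1}.$$

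Direct multiplication shows that $\phi(Y)$ is an isometry, that replacing $\rho$ by $-\rho$ inverts $\phi$, and that

$$I-\rho M_{\phi(Y)}=(1-\rho^2)(I+\rho M_Y)^{-1}. \tag{2}$$

**Fact 2.1** (Hua's Poisson kernel [Hua63]). *The image of $\mu$ under $\phi$ has density $(1-\rho^2)^{dD}\,|\det(I-\rho M_Y)|^{-2D}$ with respect to $\mu$.*

*Proof.* Consider pairs $(S,Q)\in\mathbb C^{D\times d}\times GL_d(\mathbb C)$. The Hermitian-valued map $h=S^\dagger S-Q^\dagger Q$ is a submersion, so it defines a measure $\omega=\delta(h)\,dS\,dQ$ on $\{h=0\}$.

Substitute $S=YQ$. Then $dS=|\det Q|^{2D}dY$ and $\delta(h)=|\det Q|^{-2d}\delta(Y^\dagger Y-I)$. By unitary invariance, $\omega$ is proportional to $|\det Q|^{2(D-d)}\,d\mu(Y)\,dQ$.

Let $S_1$ be the top $d\times d$ block of $S$. The linear map $(S_1,Q)\mapsto c^{-1}(S_1+\rho Q,\ Q+\rho S_1)$ has determinant one and preserves $h$, so it preserves $\omega$. In the new coordinates it is $(Y,Q)\mapsto(\phi(Y),KQ)$, with $K=c^{-1}(I+\rho M_Y)$.

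The substitution $Q\mapsto KQ$ scales $|\det Q|^{2(D-d)}dQ$ by $|\det K|^{2D}$. Hence $\phi$ has Jacobian $|\det K|^{-2D}$ with respect to $\mu$, and the density at $\phi(Y)$ is $|\det K|^{2D}$. Finally, $K=c\,(I-\rho M_{\phi(Y)})^{-1}$ by (2). ∎

### 2.3 Schur–Weyl duality

We need just one consequence of Schur–Weyl duality, and only for the upper bound.

**Fact 2.2.** *Let $\mathrm{Sym}$ be the symmetric subspace of $(\mathcal H\otimes\mathcal K)^{\otimes n}$. There is a positive linear map $\Lambda_{\mathcal K}$, from operators on $\mathrm{Sym}$ to permutation-invariant operators on $\mathcal H^{\otimes n}$, such that:*

1. *$(\Lambda_{\mathcal K}(\Omega)\otimes I)|_{\rm Sym}=\mathbb E_R\,R^{\otimes n}\Omega R^{\dagger\otimes n}$, where $R$ is a Haar unitary on $\mathcal K$;*
2. *$\Lambda_{\mathcal K}((S\otimes I)|_{\rm Sym})\preceq S$ for every permutation-invariant $S\succeq0$.*

*Proof.* Schur–Weyl duality [FH91] gives $\mathcal H^{\otimes n}=\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda^{\mathcal H}$ and $\mathrm{Sym}=\bigoplus_\lambda\mathcal Q^{\mathcal H}_\lambda\otimes\mathcal Q^{\mathcal K}_\lambda$. An invariant operator $S=\bigoplus I\otimes S_\lambda$ acts on $\mathrm{Sym}$ as $\bigoplus S_\lambda\otimes I$. By Schur's lemma, the average in item 1 has the form $\bigoplus\Omega_\lambda\otimes I$. Set $\Lambda_{\mathcal K}(\Omega)=\bigoplus I\otimes\Omega_\lambda$, with $\Omega_\lambda=0$ for those $\lambda$ absent from $\mathrm{Sym}$. ∎

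## 3 Query upper bound

### 3.1 An overlap bound for dilation tomography

**Lemma 3.1.** *Let $d\le D$ and $0<\gamma\le1$. There is an algorithm that makes at most $1092\,dD/\gamma$ parallel queries to $\mathcal E$ and outputs an isometry $\widehat V$ with the following property. With probability at least $2/3$, some dilation $V$ of $\mathcal E$ satisfies*

$$\|I-\widehat V^\dagger V\|_{\rm op}\le\gamma .$$

The proof is in Section 3.3.

### 3.2 From the overlap to the Choi trace norm

**Lemma 3.2.** *Let $V,\widehat V$ be dilations of $\mathcal E,\widehat{\mathcal E}$ with $\|I-\widehat V^\dagger V\|_{\rm op}\le\gamma$. Then*

$$\|C_{\widehat{\mathcal E}}-C_{\mathcal E}\|_1\le 4\gamma d+2\sqrt{2\chi\gamma}.$$

*Proof.* Let $\Delta=\widehat V-V$. Since $\Delta^\dagger\Delta=2I-\widehat V^\dagger V-V^\dagger\widehat V$, we have $\|\Delta\|_{\rm op}^2\le2\gamma$. Also $\|V^\dagger\Delta\|_{\rm op}\le\gamma$.

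Put $\Delta_{\rm in}=VV^\dagger\Delta$ and $\Delta_{\rm out}=\Delta-\Delta_{\rm in}$. The latter has rank at most $\alpha$, so

$$\|\Delta\|_{\rm F}^2\le2\gamma d,\qquad\|\Delta_{\rm in}\|_{\rm F}\le\gamma\sqrt d,\qquad\|\Delta_{\rm out}\|_{\rm F}\le\sqrt{2\alpha\gamma}.$$

Now expand $C_{\widehat{\mathcal E}}-C_{\mathcal E}=A_VA_\Delta^\dagger+A_\Delta A_V^\dagger+A_\Delta A_\Delta^\dagger$. Cauchy–Schwarz and $\|A_V\|_{\rm F}=\sqrt d$ give $\|A_\Delta A_\Delta^\dagger\|_1\le2\gamma d$ and $\|A_VA_{\Delta_{\rm in}}^\dagger\|_1\le\gamma d$.

By (1), $\|A_V\|_{\rm op}\le\sqrt{d_2}$ and $\operatorname{rank}A_{\Delta_{\rm out}}\le\alpha d_2$. Therefore

$$\|A_VA_{\Delta_{\rm out}}^\dagger\|_1\le\min\{\sqrt d,\ d_2\sqrt\alpha\}\,\|\Delta_{\rm out}\|_{\rm F}\le\sqrt{2\chi\gamma}.$$

Adding the terms proves the claim. ∎

**Theorem 3.3.** *For $1<\tau<4/3$ and $0<\varepsilon\le1$, tomography to Choi trace norm error $\varepsilon$ is possible with $O(d^2/\varepsilon+\chi/\varepsilon^2)$ parallel queries.*

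*Proof.* Apply Lemmas 3.1 and 3.2 with $\gamma=\min\{\varepsilon/8,\ \varepsilon^2d^2/(32\chi)\}$. ∎

*Remark.* We also have $\|\widehat{\mathcal E}-\mathcal E\|_\diamond\le2\|\Delta\|_{\rm op}$. This is at most $2\sqrt{2\gamma}$ in general, and at most $2\gamma$ when $D=d$. It recovers the bound $O(dD/\varepsilon^2)$ of [MB26, CYZ25] and the boundary bound $O(d^2/\varepsilon)$ of [HLY26].

### 3.3 Proof of Lemma 3.1

**The algorithm.** We first turn polynomials into algorithms. Fix a dilation $V$ of $\mathcal E$. For $R\in\mathbb U_r$, let $V_R=(I_{\rm B}\otimes R)V$, which is again a dilation.

**Lemma 3.4.** *Let $g$ be a homogeneous polynomial of degree $n$ on $\mathbb C^{D\times d}$ with $\int|g|^2d\mu=1$. Using $n$ parallel queries to $\mathcal E$, one can sample $U\in\mathbb U_D$ with density $\mathbb E_{R}|g(U^\dagger V_R)|^2$ relative to Haar measure, where $R$ is Haar-random.*

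*Proof.* Write $g(Y)=\langle\xi|\big(|Y\rangle\!\rangle^{\otimes n}\big)$ with $\xi$ symmetric. Let $\Omega_U=U^{\otimes n}|\xi\rangle\langle\xi|U^{\dagger\otimes n}$, whose expectation in the vector $|V\rangle\!\rangle^{\otimes n}$ is $|g(U^\dagger V)|^2$.

Apply Fact 2.2 with $\mathcal K=\mathcal H_{\rm B}\otimes\mathcal H_{\rm anc}$. It gives $\sigma\succeq0$ on $\mathcal H_{\rm A}^{\otimes n}$ with $\mathbb E_U\Omega_U=(I\otimes\sigma)|_{\rm Sym}$. Taking the expectation in $|V\rangle\!\rangle^{\otimes n}$ shows that $\operatorname{tr}\sigma=\int|g|^2d\mu=1$.

Apply Fact 2.2 again with $\mathcal K=\mathcal H_{\rm anc}$, and put $T_U=\Lambda_{\mathcal K}(\Omega_U)\succeq0$. Its two items give

$$\operatorname{tr}(T_UC_{\mathcal E}^{\otimes n})=\mathbb E_R|g(U^\dagger V_R)|^2,\qquad \mathbb E_UT_U\preceq I_{\rm B}^{\otimes n}\otimes\sigma .$$

Prepare $(I\otimes\sigma^{1/2})|I\rangle\!\rangle^{\otimes n}$ and apply $\mathcal E^{\otimes n}$ to the first half. This yields $\sigma^{1/2}C_{\mathcal E}^{\otimes n}\sigma^{1/2}$. The operators $\sigma^{-1/2}T_U\sigma^{-1/2}\,dU$, with the inverse taken on the support, integrate to at most $I$. Complete them to a POVM and measure. The outcome $U$ has the stated density, which has total mass one. ∎

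Let $\widehat V$ consist of the first $d$ columns of $U$, so that $M_{U^\dagger V_R}=\widehat V^\dagger V_R$. The law of $U$ is a mixture over $R$, and in each component $U^\dagger V_R$ has law $|g|^2\mu$. Every $zV_R$ with $|z|=1$ is a dilation of $\mathcal E$. It therefore suffices to find $g$ of degree at most $1092\,dD/\gamma$ such that $|g|^2\mu$ gives mass at most $1/3$ to

$$\mathcal B=\Big\{Y:\ \min_{|z|=1}\|I-zM_Y\|_{\rm op}>\gamma\Big\}.$$

**The amplitude.** Set $\rho=1-\gamma/273$ and

$$f(Y)=\det(I-\rho M_Y)^{-(D+d)}.$$

Let $\nu$ be the probability measure proportional to $|f|^2\mu$. By Fact 2.1 and (2), $\nu$ is the image under $\phi$ of the probability measure

$$\nu_0\propto|\det(I+\rho M_Y)|^{2d}\,\mu .$$

**Bounding the error.** Let $G=(I+\rho M_Y)^{-1}$ with $Y\sim\nu_0$. We claim that every unit vector $v\in\mathbb C^d$ satisfies

$$\mathbb E\,|v^\dagger Gv|^{2d}\le1. \tag{3}$$

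The law of $M_Y$ is invariant under unitary conjugation, so we may take $v$ to be the first basis vector. By Cramer's rule, $G_{11}=a/\det(I+\rho M_Y)$, where $a$ is the $(1,1)$ cofactor of $I+\rho M_Y$.

Multiplying the first column of $Y$ by a phase $z$ preserves $\mu$. It turns $\det(I+\rho M_Y)$ into $a+bz$, with $a$ and $b$ independent of $z$. Jensen's inequality gives $\mathbb E_z|a+bz|^{2d}\ge|a|^{2d}$. Thus $\int|a|^{2d}d\mu\le\int|\det(I+\rho M_Y)|^{2d}d\mu$, which is (3).

Take a $1/8$-net of the unit sphere of $\mathbb C^d$ with at most $17^{2d}$ points. By (3), Markov's inequality and a union bound, $|v^\dagger Gv|\le34$ on the whole net, except with probability at most $4^{-d}\le 1/4$. In that case

$$\|G\|_{\rm op}\le2\max_{\|v\|=1}|v^\dagger Gv|\le 68+\tfrac12\|G\|_{\rm op},$$

so $\|G\|_{\rm op}\le136$. By (2),

$$\|I-M_{\phi(Y)}\|_{\rm op}\le136(1-\rho^2)+(1-\rho)\le\gamma.$$

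Hence $\nu(\mathcal B)\le1/4$.

**Bounding the degree.** Expand $f(zY)=\sum_kz^kf_k(Y)$ for $|z|<1/\rho$, where $f_k$ is a homogeneous polynomial of degree $k$. Differentiating at $z=1$ gives

$$\Big|\sum_kkf_k\Big|=(D+d)\,\big|\operatorname{tr}[\rho M_Y(I-\rho M_Y)^{-1}]\big|\,|f|\le L|f|,\qquad L=\frac{2dD}{1-\rho}.$$

The $f_k$ are orthogonal on every set that is invariant under global phases. Writing $\|\cdot\|$ for the $L^2(\mu)$ norm, we get

$$\sum_kk^2\|f_k\|^2\le L^2\|f\|^2,\qquad\sum_k\int_{\mathcal B}|f_k|^2d\mu\le\tfrac14\|f\|^2 .$$

By the first inequality, the degrees $k\le2L$ carry at least $3/4$ of $\|f\|^2$. By the second, one of these degrees has $\|f_k\|>0$ and $\int_{\mathcal B}|f_k|^2d\mu\le\frac13\|f_k\|^2$. Take $g=f_k/\|f_k\|$. Its degree is at most $2L=1092\,dD/\gamma$. ∎

## 4 Hardness of learning a masked graph

Fix integers $k\ge0$ and $m,\alpha\ge1$. For an isometry $W:\mathbb C^m\to\mathbb C^m\oplus\mathbb C^\alpha$, put $V_W=I_k\oplus W$.

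For an $\alpha\times m$ matrix $X$, let $\mathcal W_X$ be the set of isometries whose image is the graph $\{(v,Xv):v\in\mathbb C^m\}$. Its elements have the form $W=\binom{M}{XM}$. They form a single orbit under right multiplication by $\mathbb U_m$, so $\mathcal W_X$ has a uniform distribution.

**Problem 4.1.** Draw $X\in\{\pm\delta\}^{\alpha\times m}$ uniformly, and then draw $W\in\mathcal W_X$ uniformly. Given queries to $V_W$, guess the entries of $X$.

**Theorem 4.2.** *For any $n$-query algorithm, the expected fraction of correct entries is at most $\frac12+\delta\sqrt{2n/m}$.*

*Proof.* Let $X^{ij}$ be $X$ with entry $(i,j)$ flipped, and let $P_X$ be the projector onto the image of $V_W$ for $W\in\mathcal W_X$.

For $W=\binom M{XM}$, the vector $V_W(u\oplus v)=u\oplus(Mv,XMv)$ is at distance $2\delta|(Mv)_j|$ from $u\oplus(Mv,X^{ij}Mv)$. The latter lies in the image of $P_{X^{ij}}$. Averaging the squared distances and using $\|Mv\|\le\|v\|$ gives

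$$\frac1{\alpha m}\sum_{i,j}V_W^\dagger(I-P_{X^{ij}})V_W\preceq\frac{4\delta^2}{m}\,I. \tag{4}$$

Now draw $X$ and $(i,j)$ uniformly, and put $X'=X^{ij}$. By the singular value decomposition, there are $W_0\in\mathcal W_X$ and $W_0'\in\mathcal W_{X'}$ with $W_0^\dagger W_0'\succeq0$. Let $W=W_0U$ and $W'=W_0'U$, with the same Haar-random $U$. Then $V_W^\dagger V_{W'}\succeq0$, so Lemma 4.3 below applies to this pair.

Given $(X,i,j)$, the isometry $W$ is uniform in $\mathcal W_X$. Hence $(i,j)$ is independent of $(X,W)$, and likewise of $(X',W')$. By (4), each of the $2n$ terms in Lemma 4.3 has expectation at most $4\delta^2/m$. Therefore

$$\mathbb E\|\psi_{V_W}-\psi_{V_{W'}}\|^2\le\frac{8n\delta^2}{m}.$$

The correct guesses for entry $(i,j)$ under $X$ and under $X'$ are opposite. The two success probabilities thus sum to at most $1+\|\psi_{V_W}-\psi_{V_{W'}}\|$. Take expectations, apply Cauchy–Schwarz, and divide by two. ∎

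### 4.1 Technical lemma

**Lemma 4.3.** *Let $V,V'$ be isometries with $V^\dagger V'\succeq0$, and let $P,P'$ project onto their images. Let $\varphi_t,\varphi_t'$ be the states of an algorithm just before its $t$-th query to $V$ and to $V'$, respectively. Then*

$$\|\psi_V-\psi_{V'}\|^2\le\sum_{t=1}^n\Big(\|(I-P')V\varphi_t\|^2+\|(I-P)V'\varphi'_t\|^2\Big).$$

*Proof.* Put $H=V^\dagger V'$, so that $0\preceq H\preceq I$. Query $t$ changes the inner product of the two runs from $\langle\varphi_t,\varphi_t'\rangle$ to $\langle\varphi_t,H\varphi_t'\rangle$. All other steps preserve it. Telescoping, and using $I-H\succeq0$,

$$\|\psi_V-\psi_{V'}\|^2=2\operatorname{Re}\sum_t\langle\varphi_t,(I-H)\varphi'_t\rangle\le\sum_t\Big(\langle\varphi_t,(I-H)\varphi_t\rangle+\langle\varphi'_t,(I-H)\varphi'_t\rangle\Big).$$

Finally, $I-H\preceq I-H^2=V^\dagger(I-P')V=V'^\dagger(I-P)V'$. ∎

## 5 A family of quantum channels

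From now on $1<\tau<4/3$.

### 5.1 Construction

Split $\mathcal H_{\rm B}=\mathbb C^q\oplus\mathbb C^p$, with $q=\lceil d_2/2\rceil$ and $p=\lfloor d_2/2\rfloor$. Put $m=d-qr$. Since $q\le2d_2/3$ and $D<4d/3$,

$$m>d/9,\qquad\alpha<d/3<3m,\qquad pr=m+\alpha. \tag{5}$$

Write $\mathcal H_{\rm A}=(\mathbb C^q\otimes\mathbb C^r)\oplus\mathbb C^m$. For an isometry $W:\mathbb C^m\to\mathbb C^p\otimes\mathbb C^r$, let $\mathcal E_W$ be the channel with dilation

$$V_W=I_{qr}\oplus W.$$

To match Section 4, we must identify $\mathbb C^p\otimes\mathbb C^r$ with $\mathbb C^m\oplus\mathbb C^\alpha$. We choose the second summand to be spread evenly over the ancilla.

**Lemma 5.1.** *There is an isometry $N:\mathbb C^\alpha\to\mathbb C^p\otimes\mathbb C^r$ with $\|A_N\|_{\rm op}^2\le\alpha/r+1/p$.*

*Proof.* We need $\alpha$ orthonormal vectors whose ancilla marginals sum to at most $(\alpha/r+1/p)I$. If $p\ge r$, take any $\alpha$ vectors of a maximally entangled basis. Each has marginal $I/r$.

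If $p<r$, use the Bell basis

$$v_{j,s}=\frac1{\sqrt p}\sum_{b=0}^{p-1}e^{2\pi\mathrm i bs/p}\,|b\rangle|b+j\bmod r\rangle,\qquad 0\le j<r,\quad 0\le s<p.$$

For $0\le\ell<\alpha$, take $(j,s)=(\lfloor\ell r/\alpha\rfloor,\ \ell\bmod p)$. These pairs are distinct, because two indices with the same $j$ differ by less than $\alpha/r\le p$.

The sum of the marginals is diagonal. Its entry $e$ is $1/p$ times the number of points $\ell r/\alpha$ in the arc $[e-p+1,e+1)$ of $\mathbb R/r\mathbb Z$. The points have spacing $r/\alpha$, so this number is at most $p\alpha/r+1$. ∎

Complete the columns of $N$ to an orthonormal basis, listing them last. In this basis write $W=\binom MZ$, so that $Z=N^\dagger W$.

### 5.2 Separation

**Lemma 5.2.** *For any isometries $W=\binom MZ$ and $W'=\binom{M'}{Z'}$, put $\Xi=C_{\mathcal E_W}-C_{\mathcal E_{W'}}$. Then*

$$\|W-W'\|_{\rm op}\le\|\mathcal E_W-\mathcal E_{W'}\|_\diamond,\qquad \|W-W'\|_1\le\tfrac12\|\Xi\|_1,\qquad \|Z-Z'\|_1\le\alpha\sqrt{2/\chi}\,\|\Xi\|_1 .$$

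*Proof.* Let $v$ be a unit vector with $t=(W-W')v\ne0$. Since $p\le q$, there is an isometry $\iota:\mathbb C^p\to\mathbb C^q$. Feed both channels the state $(u\oplus v)/\sqrt2$, where $u=(\iota\otimes I)t/\|t\|$. The difference of the outputs has the off-diagonal block

$$\tfrac12\operatorname{tr}_{\rm anc}(tu^\dagger)=\frac{\operatorname{tr}_{\rm anc}(tt^\dagger)\,\iota^\dagger}{2\|t\|},$$

whose trace norm is $\|t\|/2$. This proves the first inequality.

Apart from zero rows, $A_{V_W}$ is $\binom{A_I}{A_W}$, where $I=I_{qr}$ and $A_I^\dagger A_I=qI_r$. Thus $\Xi$ has the off-diagonal block $A_{W-W'}A_I^\dagger$, and $\|\Xi\|_1\ge2\sqrt q\,\|A_{W-W'}\|_1$. For any map $T$ into $\mathbb C^p\otimes\mathbb C^r$, trace norm duality and (1) give

$$\|T^\dagger(W-W')\|_1=\max_{\|Y\|_{\rm op}\le1}\big|\operatorname{tr}(A_{TY}^\dagger A_{W-W'})\big|\le\frac{\|A_T\|_{\rm op}}{2\sqrt q}\,\|\Xi\|_1 .$$

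For $T=I_{pr}$ we have $\|A_T\|_{\rm op}^2=p\le q$, which gives the second inequality. For $T=N$ we have

$$\frac{\|A_N\|_{\rm op}^2}{q}\le\frac{2\alpha}{D}+\frac6{d_2^2}\le8\max\Big\{\frac\alpha d,\frac1{d_2^2}\Big\}=\frac{8\alpha^2}\chi,$$

which gives the third. ∎

## 6 Query lower bounds

**Theorem 6.1.** *Let $1<\tau<4/3$. Suppose an $n$-query algorithm learns every channel of Kraus rank at most $r$ to error $\varepsilon$, with probability at least $2/3$.*

- *For the diamond norm and $0<\varepsilon\le1/80$, we have $n\ge10^{-10}\,dD/\varepsilon^2$.*
- *For the Choi trace norm and $0<\varepsilon\le1/360$, we have $n\ge10^{-10}\,(d^2/\varepsilon+\chi/\varepsilon^2)$.*

*Proof.* Write $\operatorname{dist}$ for the metric in question. Given $0<\eta\le1$, consider Problem 4.1 with $\delta=\eta/(11\sqrt m)$. Call $X$ *good* if $\|X\|_{\rm op}\le\eta$.

The operator norm of $X$ is at most twice the maximum of $u^{\rm T}Xv$ over $1/4$-nets of the two real spheres. By Hoeffding's inequality and (5), $X$ fails to be good with probability at most $9^{\alpha+m}e^{-121m/8}<0.01$.

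*Reduction.* Call good matrices $X,X'$ *confusable* if $\operatorname{dist}(\mathcal E_W,\mathcal E_{W'})\le2\varepsilon$ for some $W\in\mathcal W_X$ and $W'\in\mathcal W_{X'}$. We claim:

$$\text{if every confusable pair has }\ \|X-X'\|_1\le\frac{\alpha\eta}{700},\quad\text{then}\quad n\ge\frac{m^2}{2\eta^2}. \tag{6}$$

Run the tomography algorithm on $\mathcal E_W$. Guess a good $X'$ for which some $W'\in\mathcal W_{X'}$ has $\mathcal E_{W'}$ within $\varepsilon$ of the estimate. If there is none, guess arbitrarily.

With probability at least $0.99\cdot\frac23=0.66$, the matrix $X$ is good and the estimate is accurate. Then $X$ and $X'$ are confusable, and the fraction of wrong entries is

$$\frac{\|X-X'\|_{\rm F}^2}{4\delta^2\alpha m}\le\frac{2\eta\,\|X-X'\|_1}{4\alpha\eta^2/121}<\frac1{11}.$$

The expected fraction of correct entries is therefore at least $0.6$. Theorem 4.2 gives $\eta\sqrt{2n}/(11m)\ge0.1$, which proves (6).

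To check the hypothesis of (6), take a confusable pair with witnesses $W=\binom MZ$ and $W'=\binom{M'}{Z'}$. Since $Z=XM$ and $Z'=X'M'$,

$$X-X'=\big[(Z-Z')-X(M-M')\big]M'^{-1},\qquad\|M'^{-1}\|_{\rm op}\le\sqrt2. \tag{7}$$

The norm bound follows from $M'^\dagger(I+X'^\dagger X')M'=I$ and $\|X'\|_{\rm op}\le1$.

*Diamond norm.* The bracket in (7) equals $(-X\ \ I)(W-W')$. Lemma 5.2 thus gives $\|X-X'\|_{\rm op}\le4\varepsilon$, and so $\|X-X'\|_1\le4\alpha\varepsilon$.

If $\varepsilon\le1/2800$, apply (6) with $\eta=2800\varepsilon$ to get $n\ge m^2/(2\cdot2800^2\varepsilon^2)$. For larger $\varepsilon$, the same inequality follows from the bound $n\ge m^2/(80\varepsilon)$ of Lemma A.1. Since $m^2>dD/108$, the first claim follows.

*Choi trace norm.* Lemma A.1 and (5) give $d^2/\varepsilon\le3\cdot10^4\,n$. If $\varepsilon>\chi/(5600d^2)$, then $\chi/\varepsilon^2<5600\,d^2/\varepsilon$ and we are done.

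Otherwise, put $\eta=5600\,\varepsilon d/\sqrt\chi$. Since $\chi\le\alpha d$, we have $\eta\le\sqrt\chi/d\le1$ and $\varepsilon d\le\alpha/5600$. Apply Lemma 5.2 with $\|\Xi\|_1\le2\varepsilon d$, and substitute in (7):

$$\|X-X'\|_1\le\frac{4\alpha\varepsilon d}{\sqrt\chi}+\sqrt2\,\eta\,\varepsilon d\le\frac{\alpha\eta}{1400}+\frac{\alpha\eta}{1400}.$$

Now (6) and (5) give $\chi/\varepsilon^2\le162\cdot5600^2\,n<6\cdot10^9\,n$. Adding the two bounds proves the second claim. ∎

## AI disclosure

This paper was written by an AI system. Its proofs have not been checked by a human referee or a proof assistant.

## A The Heisenberg term

**Lemma A.1.** *In the setting of Theorem 6.1, $n\ge m^2/(80\varepsilon)$ for the diamond norm, and $n\ge m^2/(360\varepsilon)$ for the Choi trace norm.*

*Proof.* Put $\theta=2\varepsilon$ for the diamond norm and $\theta=9\varepsilon$ for the Choi trace norm. In both cases $\theta\le1/40$. Consider the channels $\mathcal E_W$ with $W=\binom U0$ and $U\in\mathbb U_m$. By Lemma 5.2 and (5), two such channels within distance $2\varepsilon$ satisfy $\|U-U'\|_1\le\theta m$.

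Apply Fact 2.1 to $m\times m$ unitaries, with $\rho=1-\theta$. If $\|I-U\|_1\le\theta m$, then $\|I-\rho U\|_1\le2\theta m$, so AM–GM gives $|\det(I-\rho U)|\le(2\theta)^m$. The density in Fact 2.1 is therefore at least $(4\theta)^{-m^2}$ on this ball. Since the density integrates to one, the ball has Haar measure at most $(4\theta)^{m^2}$.

Let $\mathcal N\subset\mathbb U_m$ be a maximal set with pairwise trace norm distances greater than $\theta m$. The closed balls of radius $\theta m$ around its points cover $\mathbb U_m$, so $|\mathcal N|\ge(4\theta)^{-m^2}$. Tomography identifies each $U\in\mathcal N$ with probability at least $2/3$.

The final state $\psi_{V_W}$ is a polynomial of degree at most $n$ in the $m^2$ entries of $U$. All these states thus lie in one subspace of dimension at most $\binom{n+m^2}{m^2}$. Let $\Pi$ project onto it. For any POVM $\{E_U\}$, the success probabilities sum to at most $\sum_U\operatorname{tr}(E_U\Pi)\le\operatorname{tr}\Pi$. Hence

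$$\frac23\le\frac1{|\mathcal N|}\binom{n+m^2}{m^2}\le\Big(4e\theta\Big(1+\frac n{m^2}\Big)\Big)^{m^2}.$$

The base on the right must be at least $2/3$, so $1+n/m^2\ge1/(20\theta)$. Since $\theta\le1/40$, we obtain $n\ge m^2/(40\theta)$. ∎
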